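# A Nearly Logarithmic Lower Bound for Deterministic Wait-Free Ordered Search with Multi-Word CAS and Fetch-and-Add

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolation search trees on smooth keys, and van Emde Boas trees on integer keys, answer predecessor queries in doubly-logarithmic time. We show that no deterministic wait-free data structure achieves such a worst-case bound for every number of threads, even with very strong synchronization primitives.

Let $p$ threads insert one key each into an empty set, and let a query that runs alone ask whether an interval is empty. A step may be a $k$-word compare-and-swap, or it may read $k$ words and update one shared word arbitrarily. For $k=O(\log\log p)$ and words of $\mathrm{polylog}\,p$ bits, we prove that some operation takes $\Omega(\log p/(\log\log p)^2)$ steps under some schedule. The bound holds for every set of $p$ distinct keys, needs no deletions, and allows unlimited memory. For a universe of size $p$, it is exponentially larger than the sequential cost, and within a factor of $O((\log\log p)^2)$ of a known wait-free upper bound.

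We also determine the trade-off for range emptiness in such a universe when the primitives are reads, writes, swap, fetch-and-increment and constant-size multi-word compare-and-swap. Here a query must respect completed insertions, and may count or ignore pending ones. If insertions take $t\le c\log p/\log\log p$ steps, for a small constant $c$, then the optimal query time is $p^{\Theta(1/t)}$.

## 1 Introduction

The non-blocking interpolation search tree (C-IST) of Brown, Prokopec and Alistarh [3] brings doubly-logarithmic search to concurrent programs. Its analysis [21] assumes smooth key distributions and an oblivious scheduler. It gives an expected lookup time of $O(p+\log\log n)$ and an expected amortized update time of $O(\gamma(p+\log\log n))$, where $n$ counts the keys, $p$ counts the threads and $\gamma$ bounds the contention. The SkipTrie [19] likewise adds a contention term to its $O(\log\log u)$ bound for a universe of size $u$. With many threads, these terms exceed the cost of the search itself.

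This paper asks whether they can be removed altogether: can every operation finish in a doubly-logarithmic number of its own steps, whatever the other threads do?

The primitives that C-IST uses give some reason for hope. Fetch-and-add never has to be retried, and it defeats the classical logarithmic lower bound for concurrent objects [13]. Double-compare-single-swap (DCSS) links two memory locations in one step. With a $k$-word compare-and-swap ($k$-CAS) for $k=O(\log\log u)$, a thread can even commit an entire van Emde Boas insertion at once.

For deterministic implementations, we show that the answer is no, even when all these primitives cost one step. Our results are as follows.

- In Section 3, we construct an adversary that advances many insertions together. It keeps the option of removing any of them, or any subtree of them, at every scale of the key space. It handles arbitrary single-word updates, atomic multi-word reads and $k$-CAS.
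- In Section 4, we derive a trade-off between worst-case insertion time and query time. With polylogarithmic words and $k=O(\log\log p)$, one of them is $\Omega(\log p/(\log\log p)^2)$. For reads, writes, CAS, DCSS and fetch-and-increment, which are the primitives in the C-IST pseudocode, the bound is $\Omega(\log p/\log\log p)$ for any word size. Both bounds hold for every set of distinct keys inserted into an empty structure, so smoothness does not help.
- In Section 5, we compare these bounds with upper bounds. We also show that insertion and iteration take constant time per key for an unordered collection in the same model. The cost therefore comes from the order of the keys.

The bounds concern worst-case schedules, which may depend on the keys. They do not apply to amortized costs, or to expected costs under an oblivious scheduler. Section 6 discusses earlier work, and Section 7 lists the remaining questions.

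## 2 Model

All logarithms are binary.

### 2.1 Memory and Steps

The memory is an arbitrary set of *cells*, which every thread may read. A *shared* cell holds $w$ bits, and every thread may write it. An *owned* cell holds a value of any size, and only its owner may write it.

Threads are deterministic, and local computation is free. A *step* atomically accesses at most $k$ cells, where $k\ge1$, and returns their old contents. The local state of the thread determines the cells, the kind of step and its arguments. There are two kinds.

- An **update step** has a *write set* among its accessed cells. This set contains at most one shared cell, called the *target*, and may contain cells that the thread owns. The new contents are arbitrary functions of the local state and of the old contents of all accessed cells.
- A **$k$-CAS step** specifies an expected value and a new value for each accessed cell. It installs the new values if all expected values match, and otherwise changes nothing. Its *write set* consists of the cells whose two values differ.

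Update steps include reads, writes, fetch-and-add, fetch-and-or, write-min and every other single-word read-modify-write operation. They also include memory-to-memory move, and fetch-and-store-and-store [11] into an owned cell. CAS, DCSS, double CAS and multi-word CAS [12] are $k$-CAS steps.

**Definition 2.1 (Simple step).** An update step is *simple* if it has no target, or if, for any fixed contents of the other accessed cells, it either overwrites the target with a constant or increments it by one.

### 2.2 Insertion and Range Queries

Fix $p\ge2$ distinct keys, one per thread. The set is initially empty, and each thread may insert its key once. After any finite execution, one further thread may run the query $\texttt{empty}(a,b)$ alone. The query is allowed to modify the memory.

**Definition 2.2 (Correctness).** The query must return true if no insertion of a key in $[a,b]$ has been invoked. It must return false if some insertion of a key in $[a,b]$ has returned.

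Every linearizable set with predecessor, successor or range queries meets this definition. For example, $[a,b]$ is nonempty exactly when the largest key not exceeding $b$ exists and is at least $a$.

**Definition 2.3 (Running time).** An implementation has *insertion time* $t\ge1$ if, in every such execution, each insertion returns within $t$ of its own steps. It has *query time* $q$ if the query returns within $q$ steps.

We pad shorter insertions with update steps that access no cells, so that each insertion has exactly $t$ steps. An insertion is invoked at its first step.

### 2.3 Families of Executions

Let $D=\lfloor\log p\rfloor$. We use $2^D$ of the threads, and name them by the strings in $\{0,1\}^D$ in increasing order of their keys. These strings are the *leaves* of a binary tree whose nodes are their prefixes. The tree belongs to the proof and need not be related to the implementation.

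Coordinates are numbered $0,\dots,D-1$. Two distinct leaves *split at* $d$ if $d$ is the first coordinate at which they differ. Their lowest common ancestor then has depth $d$. A node is *on* for a set $Y$ of leaves if it is a prefix of some member of $Y$. Every node counts as its own ancestor.

**Definition 2.4 (Family).** An *$r$-family* consists of

- a nonempty set $X$ of *live* leaves,
- a set $J$ of *pinned* coordinates, on which all live leaves agree, and
- an execution $E(Y)$ for every $Y\subseteq X$,

such that Invariants 1–3 below hold.

**Definition 2.5 (Profile and tie).** The depths in $J\cup\{0,D\}$ are *marked*. The *profile* of a leaf $o$ for $Y$ records which ancestors of $o$ at marked depths are on for $Y$. A cell is *tied to* $o$ if its content at the end of $E(Y)$ is a function of the profile of $o$ for $Y$.

A cell may be tied to several leaves, and those leaves need not be live.

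**Invariant 1 (Progress).** For every $x\in X$ there is a local state $s_x$ such that, whenever $x\in Y$, thread $x$ takes exactly $r$ steps in $E(Y)$ and ends in $s_x$.

**Invariant 2 (Ties).** Every cell is tied to some leaf.

**Invariant 3 (Confinement).** If a thread $z$ takes a step in $E(Y)$, then either $z\in Y$, or $z$ splits from some member of $Y$ at a pinned coordinate.

By Invariant 1, the next step of a live thread is well defined. Replacing $X$ by a nonempty subset preserves all three invariants and all ties. We call this *restricting* the family.

### 2.4 Overview

The adversary gives each live thread one step per round. When many threads update the same cell, it uses some of them to mask the steps of the others, and then suspends the masking threads forever.

The difficulty is that a query may legally report a suspended insertion. The masking threads must therefore stay outside the interval that will be queried. Committing to an interval early is too expensive. For example, a van Emde Boas tree has $\sqrt p$ clusters of $\sqrt p$ keys. Keeping one cluster, or one thread per cluster, exhausts the threads in $O(\log\log p)$ rounds.

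A family postpones this choice. Masking threads leave the paths of live threads only at pinned coordinates, and each round pins few coordinates. The scale of the query is chosen after the last round.

## 3 The Adversary

Throughout, let

$$
\ell=\begin{cases}1&\text{if all update steps are simple,}\\ \lceil 3\log(w+1)\rceil&\text{otherwise.}\end{cases}
$$

In the first case, shared cells may have unbounded size.

**Theorem 3.1 (Extension).** For $r<t$, every $r$-family with live set $X$ yields an $(r+1)$-family with at least $|X|/(6D)^{2(k+\ell)}$ live leaves and at most $\ell$ additional pinned coordinates.

We first develop three tools for transforming families. We then treat the two kinds of steps separately.

### 3.1 Transforming a Family

**Lemma 3.2 (Retying).** Suppose that leaves $o$ and $x$ split at $d$, and that every live leaf agrees with $x$ at coordinate $d$. Then every cell tied to $o$ is tied to $x$.

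*Proof.* The ancestors of $o$ at depths greater than $d$ have no live leaves below them, so they are never on. The remaining ancestors of $o$ are ancestors of $x$. Hence the profile of $x$ determines the profile of $o$. ∎

**Lemma 3.3 (Preparation).** A family with $r<t$ can be restricted to at least $|X|/(6D)^k$ live leaves so that, for every live $x$:

1. every cell accessed by the next step of $x$ is tied to $x$;
2. every cell accessed by that step but outside its write set is outside the write sets of all live threads.

*Proof.* For each of the at most $k$ cells accessed by $x$, choose a leaf $o$ to which it is tied. If $o\ne x$, record the coordinate at which they split and the bit of $x$ there. Otherwise record a blank. Pad the record with blanks to length $k$.

There are at most $(2D+1)^k\le(3D)^k$ records. Restrict to the threads with the most common one. They agree on all recorded coordinates, so Lemma 3.2 gives property 1.

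Next, declare each accessed cell writable with probability $1/2$, independently. Keep a thread if the writable cells among those it accesses are exactly its write set. Each thread is kept with probability at least $2^{-k}$, so some outcome keeps at least that fraction. The kept threads satisfy property 2. ∎

We call such a family *prepared*. If $x\in Y$, then all ancestors of $x$ are on. The cells that $x$ is about to access therefore have the same contents for every such $Y$. We call these contents the *view* of $x$. Two views agree on every common cell, because $Y$ may contain both threads.

**Lemma 3.4 (Pinning).** Given an $r$-family, let $\sigma$ assign bits to some unpinned coordinates. Let $X'\subseteq X$ be a nonempty set of leaves that agree with $\sigma$. For $Y\subseteq X'$, define

$$
\widehat Y=Y\cup\{z\in X:\ z\text{ splits from some }y\in Y\text{ at a coordinate of }\sigma\}.
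$$

Pin the coordinates of $\sigma$, and assign the execution $E(\widehat Y)$ to $Y$. Then the old profile of any leaf for $\widehat Y$ is a function of its new profile for $Y$. The result is an $r$-family with live set $X'$, and all ties are preserved.

*Proof.* Fix a leaf $o$. Let $d$ be the first coordinate at which $o$ disagrees with $\sigma$, or $D$ if there is none. Consider an ancestor $v$ of $o$.

Suppose that $v$ has depth at most $d$. We claim that $v$ is on for $\widehat Y$ exactly when it is on for $Y$. Indeed, let $z\in\widehat Y\setminus Y$ lie below $v$, and let it split from $y\in Y$ at a coordinate $e$ of $\sigma$. Then $z$ disagrees with $\sigma$ at $e$, whereas the prefix $v$ agrees with $\sigma$. Hence $e$ is at least the depth of $v$, and $y$ lies below $v$ too.

Suppose instead that $v$ has depth greater than $d$. A leaf $z\in X$ below $v$ first disagrees with $\sigma$ at $d$. So $z\notin Y$, and $d$ is the only coordinate of $\sigma$ at which $z$ can split from a member of $Y$. Thus $z\in\widehat Y$ exactly when the ancestor of $o$ at depth $d$ is on for $Y$.

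The depth $d$ is now marked, so the claim about profiles follows. It implies that ties are preserved. Invariant 1 holds because $Y\subseteq\widehat Y$.

For Invariant 3, let $z$ take a step in $E(\widehat Y)$. If $z\in\widehat Y$, we are done. Otherwise $z$ splits from some $z'\in\widehat Y$ at an old pinned coordinate $e$. If $z'\in Y$, we are again done. If not, $z'$ splits from some $y\in Y$ at a new pinned coordinate $e'\ne e$. Then $z$ and $y$ split at $\min(e,e')$, which is pinned. ∎

Appending steps by members of $\widehat Y$ to $E(\widehat Y)$ preserves Invariant 3. The same is true of appending steps by members of $Y$ to $E(Y)$. All steps appended below are of these two forms.

### 3.2 Multi-Word Compare-and-Swap

**Lemma 3.5 (CAS round).** Suppose that all live threads of a prepared $r$-family are about to take $k$-CAS steps. Then there is an $(r+1)$-family with at least $|X|/(6D)^{k+1}$ live leaves and at most one additional pinned coordinate.

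*Proof.* Let $F$ contain the threads whose step, applied to their view, changes nothing. Among the other threads, choose a maximal set $M$ with pairwise disjoint write sets. Let $R=X\setminus(F\cup M)$. One of the three sets has at least $|X|/3$ members.

*Case $F$.* Restrict to $F$, and append one step of each member of $Y$ to $E(Y)$. No cell changes, and each step returns the view of its thread. This gives an $(r+1)$-family.

*Case $M$.* Restrict to $M$, and again append one step of each member of $Y$. By disjointness and property 2 of Lemma 3.3, no thread changes a cell that another accesses. Each step therefore returns the view of its thread and succeeds.

A cell in the write set of $x$ now has a fixed value if $x\in Y$, and keeps its old value otherwise. It was tied to $x$, and the profile of $x$ tells whether $x\in Y$. So it is still tied to $x$.

*Case $R$.* By maximality, the write set of each $x\in R$ meets the write set of some $z(x)\in M$. Record the coordinate at which $x$ and $z(x)$ split, together with the bit of $x$ there. This coordinate is unpinned, since both leaves are live. Let $\sigma$ be the most common record, and let $X'$ contain the members of $R$ that have it. Then $|X'|\ge|X|/(6D)$.

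Apply Lemma 3.4, and append one step of each member of $\widehat Y\cap M$ to $E(\widehat Y)$. As in the previous case, all these steps succeed. The content of a cell in the write set of $z\in M$ is a function of the old profile of $z$ for $\widehat Y$, and hence of its new profile for $Y$. No member of $X'$ has moved, so we have an $r$-family with live set $X'$.

Whenever $x\in Y$, we have $z(x)\in\widehat Y$. The two threads expected the same value in a cell common to their write sets, and $z(x)$ has replaced that value. No other appended step writes that cell. So the next step of $x$ would fail in every execution assigned to a set containing $x$.

Prepare this family again, at a cost of a factor $(6D)^k$. All remaining live threads fall under Case $F$, which completes the round. ∎

### 3.3 Update Steps

An update step cannot in general be made to fail. We instead find two ways for its target to reach the same value, one with the step and one without it. The next lemma supplies the threads that do the masking.

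**Lemma 3.6 (Splitting).** Let $j\ge1$, and let $G$ be a set of at least $(2D)^j$ leaves. Then $G$ contains $2^j$ disjoint *parts*, each of size at least $|G|/(2D)^j$. Each part $P$ has a *signature* $\sigma_P$, which assigns bits to $j$ coordinates on which $G$ is not constant, such that:

1. the members of $P$ agree with $\sigma_P$, and they agree with each other on all coordinates up to the last coordinate of $\sigma_P$;
2. a member of $P$ and a member of any other part split at a coordinate of $\sigma_P$.

*Proof.* Walk from the root to a leaf, always moving to a child with the most members of $G$. The $D$ siblings along this path contain $|G|-1\ge|G|/2$ members in total. So one sibling contains at least $|G|/(2D)$ members, and the adjacent child on the path contains at least as many.

Let $G_0$ and $G_1$ be the members below these two nodes, and let $d$ be the depth of their parent. For $j=1$, take $G_0$ and $G_1$ as the parts, with their bits at coordinate $d$ as the signatures. For $j>1$, apply induction to both sets, which produces coordinates greater than $d$. Add the bit at coordinate $d$ to each resulting signature. ∎

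In particular, different parts have different signatures.

Now consider a table of functions on the values of one shared cell. We say that a set of columns *takes $a$ to $a'$* in a row if its functions in that row, applied from left to right, turn $a$ into $a'$.

**Lemma 3.7 (Hiding).** Let the table have $m$ rows and $2^\ell$ columns. If $\ell=1$, assume that its functions are all constants or all increments. For every initial value $a_0$, there are a set $H$ of columns and values $a_1,\dots,a_m$ such that:

1. in every row $\rho$, some set $A_\rho\subseteq H$ takes $a_{\rho-1}$ to $a_\rho$;
2. in at least $m/2$ rows $\rho$, there are also a column $i_\rho\notin H$ and a set $B_\rho$ that takes $a_{\rho-1}$ to $a_\rho$, with $i_\rho\in B_\rho\subseteq H\cup\{i_\rho\}$.

*Proof.* If $\ell=1$, take $H=A_\rho=\{2\}$ and $i_\rho=1$. Take $B_\rho=\{1,2\}$ for constants and $B_\rho=\{1\}$ for increments.

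Otherwise $2^\ell\ge(w+1)^3$. Choose $(w+1)^2$ disjoint blocks of $w+1$ columns. Form $H$ by omitting one uniformly random column from each block, independently.

Fix a row, a value $a$ and a block. The block has $2^{w+1}$ subsets and the cell has $2^w$ values. So two different subsets take $a$ to the same value. Name them $A$ and $B$ so that $B\setminus A$ is nonempty, and fix $i\in B\setminus A$. These choices do not depend on $H$.

Call the block *usable* if its omitted column is $i$. In that case $A\subseteq H$ and $B\subseteq H\cup\{i\}$. The probability that no block is usable for this row and this value is

$$
\left(1-\frac1{w+1}\right)^{(w+1)^2}\le e^{-(w+1)}<2^{-w-1}.
$$

By a union bound, with probability at least $1/2$ the row has a usable block for *every* value $a$. Fix an $H$ for which at least $m/2$ rows have this property.

Process the rows in order. In each of those rows, take $A_\rho$, $B_\rho$ and $i_\rho$ from a block that is usable for $a_{\rho-1}$. In every other row, take $A_\rho=\emptyset$. ∎

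It matters that one set $H$ serves all rows. Threads in the columns of $H$ can then do all the masking, whichever other column stays live.

**Lemma 3.8 (Update round).** Suppose that all live threads of a prepared $r$-family are about to take update steps. Then there is an $(r+1)$-family with at least $|X|/(8(2D)^{2\ell})$ live leaves and at most $\ell$ additional pinned coordinates.

*Proof.* Among the cells accessed by a live thread $x$, only its target can be changed by the step of another live thread. This follows from property 2 of Lemma 3.3 and the definition of owned cells. So during this round, $x$ applies a fixed function $f_x$ to its target. What it reads, and what it writes to its own cells, depend only on the value that it finds in the target.

If $\ell=1$, first restrict to at least half of the threads so that the functions $f_x$ are all constants or all increments. From now on, $X$ denotes the resulting live set.

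*Choosing the live threads.* Group the threads by target. A thread without a target forms its own group. In a group with fewer than $(2D)^\ell$ members, call one member a *candidate*, and give it the empty signature.

Apply Lemma 3.6 with $j=\ell$ to every other group $G$. Put $m=\lceil|G|/(2D)^\ell\rceil$, and form a table in which each column contains $m$ distinct threads of one part. Apply Lemma 3.7 to their functions, taking $a_0$ to be the value of the target in their views. In each row covered by property 2 of that lemma, the thread in column $i_\rho$ is a *candidate*. It receives the signature of its part.

There are at least $|X|/(2(2D)^\ell)$ candidates and at most $2(2D)^\ell$ signatures. Let $\sigma$ be the most common signature, and let $X'$ contain the candidates that have it. Then $|X'|\ge|X|/(4(2D)^{2\ell})$. Together with the initial restriction, this gives the required size.

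If $\sigma$ is empty, no two members of $X'$ share a target. Restrict to $X'$, and append one step of each member of $Y$. The invariants follow as in Case $M$ of Lemma 3.5. We may therefore assume that $\sigma$ is nonempty.

*Defining the executions.* The coordinates of $\sigma$ are unpinned, because live leaves differ on each of them. Apply Lemma 3.4 to $\sigma$ and $X'$.

Consider a group $G$ that meets $X'$. The set $G\cap X'$ lies in a single part $P$, whose column is not in $H$. Let $d$ be the last coordinate of $\sigma$, and let $v_G$ be the common ancestor of $P$ at depth $d$. Note that $d$ is now marked.

For $Y\subseteq X'$, extend $E(\widehat Y)$ as follows. For each such group with $v_G$ on for $Y$, process its rows in order. If the candidate of row $\rho$ belongs to $Y$, let the threads in $B_\rho$ take one step each, from left to right. Otherwise, do the same with $A_\rho$.

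Every thread scheduled here belongs to $\widehat Y$. To see this, let $z$ lie in a column of $H$, and choose $x\in P$. By Lemma 3.6, $z$ splits from $x$ at a coordinate $e\le d$ of $\sigma$. Since $v_G$ is on, some $y\in Y$ lies below it. This $y$ agrees with $x$ on all coordinates before $d$, and also at $d$, where both agree with $\sigma$. So $z$ splits from $y$ at $e$, and $z\in\widehat Y$.

*Progress.* When $v_G$ is on, $\widehat Y$ contains members of $G$, so the target starts with the value $a_0$. It has the value $a_\rho$ after row $\rho$, whichever of the two sets was scheduled.

If $x\in Y\cap G$, then $v_G$ is on, and $x$ takes exactly one further step, in its own row $\rho$. What it reads is determined by $a_{\rho-1}$ and $B_\rho$. Its new state is thus independent of $Y$, which proves Invariant 1.

*Ties.* Cells that the appended steps never write keep their ties. Consider the target of a group $G$, and choose any $x\in G\cap X'$. Before the appended steps, the target is tied to $x$. Afterwards, it contains $a_m$ if $v_G$ is on, and is unchanged otherwise. Since $v_G$ is an ancestor of $x$ at a marked depth, the target is still tied to $x$.

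Finally, consider an owned cell in the write set of a thread $z$ that may be scheduled in row $\rho$. Let $x$ be the candidate of that row if it has one in $X'$. Otherwise let $x$ be any member of $G\cap X'$.

Before the appended steps, the cell is tied to $z$. If $z\ne x$, then they split at a coordinate of $\sigma$, so Lemma 3.2 ties the cell to $x$. Whether $z$ takes a step, and what it writes if it does, depend only on whether $v_G$ is on and whether $x\in Y$. Both facts are part of the profile of $x$. The cell therefore remains tied to $x$, which proves Invariant 2. ∎

*Proof of Theorem 3.1.* Restrict to at least half of the live threads so that their next steps are of the same kind. Apply Lemma 3.3, and then Lemma 3.5 or Lemma 3.8. The live set shrinks by a factor of at most

$$
\max\left\{2(6D)^{2k+1},\ 16(6D)^k(2D)^{2\ell}\right\}\le(6D)^{2(k+\ell)}.
$$

At most $\ell$ coordinates are pinned. ∎

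## 4 Complexity Analysis

Once the live insertions have finished, the query time limits how widely they can branch between marked depths.

**Lemma 4.1 (Branching).** Consider a $t$-family for a correct implementation with query time $q$. Let $a<b$ be consecutive marked depths. A node at depth $a$ has at most $kq+1$ descendants at depth $b$ that contain live leaves.

*Proof.* Suppose that a node $v$ at depth $a$ has such descendants $v_0,\dots,v_h$, from left to right, with $h=kq+1$. Choose a live leaf $y_i$ below each $v_i$. Let $I$ be the interval from the key of $y_1$ to the key of $y_h$.

We first show that no insertion of a key in $I$ is invoked in $E(\{y_0\})$. A leaf $z$ with its key in $I$ lies below $v$ but not below $v_0$. It therefore splits from $y_0$ at a coordinate in $\{a,\dots,b-1\}$.

Of these coordinates, only $a$ can be pinned. If it is, then $y_0$, $y_1$ and $y_h$ lie below the same child of $v$. So does $z$, because it lies between $y_1$ and $y_h$. In either case, $z$ splits from $y_0$ at an unpinned coordinate. By Invariant 3, it takes no step.

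Run the query on $I$ after $E(\{y_0\})$. It returns true and accesses at most $kq$ cells. For each of these cells, choose a leaf to which it is tied. Some $v_i$ with $1\le i\le h$ has none of the chosen leaves below it.

Now compare the sets $\{y_0\}$ and $\{y_0,y_i\}$. Every node at a marked depth whose status differs between them lies in the subtree of $v_i$. The profiles of the chosen leaves are therefore the same. So all cells accessed by the query have the same contents after both executions.

The query consequently takes the same steps after $E(\{y_0,y_i\})$, and again returns true. In that execution, however, $y_i$ has completed the insertion of a key in $I$. This contradicts Definition 2.2. ∎

**Theorem 4.2 (Trade-off).** Fix any $p\ge2$ distinct keys, and let $D=\lfloor\log p\rfloor$. Every correct deterministic implementation in the model of Section 2, with insertion time $t$ and query time $q$, satisfies

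$$
2^D\ \le\ (6D)^{2(k+\ell)t}\,(kq+1)^{\ell t+1}.
$$

Here $\ell=\lceil3\log(w+1)\rceil$ in general. If all update steps are simple, the inequality holds with $\ell=1$ for cells of any size.

*Proof.* Start with the $0$-family in which all leaves are live, no coordinate is pinned, and every execution is empty. Apply Theorem 3.1 a total of $t$ times. The resulting $t$-family has at least $2^D/(6D)^{2(k+\ell)t}$ live leaves.

It also has at most $\ell t$ pinned coordinates, and hence at most $\ell t+1$ gaps between consecutive marked depths. By Lemma 4.1, it has at most $(kq+1)^{\ell t+1}$ live leaves. ∎

**Corollary 4.3 (Nearly logarithmic time).** In the setting of Theorem 4.2, suppose that $q\le\mathrm{polylog}\,p$.

1. If $w\le\mathrm{polylog}\,p$ and $k=O(\log\log p)$, then $t=\Omega(\log p/(\log\log p)^2)$.
2. If all update steps are simple and $k=O(1)$, then $t=\Omega(\log p/\log\log p)$.

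Without the assumption on $q$, the same bounds hold for $\max(t,q)$.

*Proof.* Take logarithms in Theorem 4.2. In both cases, $\log(6D)$ and $\log(kq+1)$ are $O(\log\log p)$. The quantity $k+\ell$ is $O(\log\log p)$ in the first case and $O(1)$ in the second. For the last claim, either $q\le\log p$, or $q$ itself exceeds the bounds. ∎

Since the keys are arbitrary, the corollary applies to each outcome of a random choice of distinct keys. In particular, it applies to uniform and smooth distributions, provided that the set starts empty and that the schedule and query may depend on the keys. It also applies to randomized algorithms whose correctness and step bounds hold for all outcomes of their coins, since the coins can then be fixed.

**Corollary 4.4 (Fast insertions).** For every constant $k$ there is a constant $c>0$ with the following property. In the setting of Theorem 4.2, if all update steps are simple and $t\le c\log p/\log\log p$, then $q=p^{\Omega(1/t)}$.

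*Proof.* For small enough $c$, we have $(6D)^{2(k+1)t}\le2^{D/2}$. Theorem 4.2 then gives $kq+1\ge2^{D/(2t+2)}$. ∎

For example, with CAS, DCSS and fetch-and-increment, a worst-case insertion time of $O(\log\log p)$ forces some query to take $p^{\Omega(1/\log\log p)}$ steps, although no other thread moves while it runs.

**Corollary 4.5 (Universal constructions).** Let $\log p\le w\le\mathrm{polylog}\,p$ and $k=O(\log\log p)$. Suppose that a deterministic construction in the model of Section 2 makes every sequential data structure linearizable for $p+1$ threads. Suppose also that its operations take at most $sT$ steps whenever the sequential operations make at most $T$ word accesses. Then $s=\Omega(\log p/(\log\log p)^3)$.

*Proof.* Apply the construction to a van Emde Boas tree [7] on a universe of size $p$, for which $T=O(\log\log p)$. Then use Corollary 4.3. ∎

## 5 Comparison with Upper Bounds

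The constructions in this section are elementary or known. They show how close the lower bounds are to optimal, and which assumptions they need.

**Tries of flags.** Let the universe have size $u$, and put $B=\lceil u^{1/t}\rceil$. Keep one flag for each non-root node of a $B$-ary trie of height $t$. An insertion sets the $t$ flags on its path. A query decomposes its interval into at most $2Bt$ subtrees, and returns true if none of their flags is set.

A flag is set only after an insertion below it is invoked, and a completed insertion has set all its flags. So this structure satisfies Definition 2.2, although we do not claim that it is linearizable.

For $u=p$ and $t\le c\log p/\log\log p$, its query time is $p^{O(1/t)}$. Together with Corollary 4.4, this shows that the optimal query time is $p^{\Theta(1/t)}$. Thus swap, fetch-and-increment, DCSS and constant-size $k$-CAS can improve on plain reads and writes only by a constant factor in the exponent.

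With fetch-and-or, we can instead take $B=w$ and pack the flags of siblings into one word. Both operations then take $O(\lceil\log u/\log w\rceil)$ steps. For $u=p$ and $w=\Theta(\log p)$, part 1 of Corollary 4.3 is therefore within a factor of $O(\log\log p)$ of optimal for Definition 2.2.

**Linearizable sets.** Fatourou and Ruppert [9] give a linearizable wait-free trie from CAS, whose updates and order-statistic queries take $O(\log u)$ steps. For $u=p$, $w=\Theta(\log p)$ and $k=O(\log\log p)$, the deterministic wait-free complexity of predecessor search is hence $(\log u)^{1-o(1)}$. The sequential complexity is $O(\log\log u)$.

**The role of wait-freedom.** For a suitable $k=O(\log\log u)$, a thread can simulate a van Emde Boas operation while buffering its writes. It can then validate its reads and commit its writes with one $k$-CAS. It restarts if the validation fails, or if inconsistent reads derail the simulation.

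A restart implies that another operation has committed. This implementation is therefore lock-free, and an operation that runs alone takes $O(\log\log u)$ steps. By Corollary 4.3, when $p=u$ and words are polylogarithmic, no deterministic helping scheme in our model extends that bound to all schedules.

**The role of order.** An unordered collection is easy in our model. Keep a shared pointer `head`. To insert $x$, a thread takes a fresh owned cell $n$ and performs one simple update step with $k=2$:

$$
(n,\ \texttt{head})\ \leftarrow\ \big((x,\texttt{head}),\ \text{address of }n\big).
$$

An iterator reads `head` and follows the immutable links. It thereby lists an atomic snapshot in constant time per key. A single consumer can also remove keys in constant time each. It takes them from a private list, and swaps `head` with null to refill that list when it is empty.

So Theorem 4.2 cannot be explained by the cost of publishing or collecting the inserted keys.

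## 6 Related Work

Doubly-logarithmic sequential search goes back to van Emde Boas [7] for integer keys. Mehlhorn and Tsakalidis [16] introduced the interpolation search tree for smooth distributions. Pătraşcu and Thorup [20] determined the static predecessor trade-offs.

Besides C-IST [3, 21] and the SkipTrie [19], concurrent predecessor structures include Ko's lock-free binary trie [15]. It has an amortized cost of $O(c^2+\log u)$ for a contention measure $c$. Ko proposes a lock-free van Emde Boas trie as future work. Our bound limits the worst-case guarantee of such a structure, but not its amortized cost.

Jayanti [13] proved an $\Omega(\log p)$ bound for several objects implemented from LL/SC, move and swap. His proof reduces from the wakeup problem, which one fetch-and-increment per thread solves. Jayanti, Tan and Toueg [14] obtained linear bounds for historyless primitives. Fich, Hendler and Shavit [10] studied the limits of conditional primitives, and Attiya and Hendler [2] proved lower bounds for $k$-CAS. These results do not allow fetch-and-add.

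Ellen, Hendler and Shavit [6] allow arbitrary read-modify-write primitives, but charge for stalls caused by contention, a cost introduced by Dwork, Herlihy and Waarts [8]. Here every step has unit cost. Naderibeni and Ruppert [17] survey the step complexity of queues and related containers.

The closest techniques come from mutual exclusion. Advancing threads in rounds, erasing conflicting ones, and using a winner to make comparisons fail are standard there; see Anderson and Kim [1]. Chan and Woelfel [5] and Chan, Giakkoupis and Woelfel [4] handle arbitrary single-word primitives in recoverable mutual exclusion. We take two ideas from that work: indexing executions by subsets of threads, and hiding a step through a collision among $w$-bit values.

In those arguments, the masking threads can be crashed and then run to completion. In an ordered set, their keys remain possible answers. The profiles, the pinning lemma and the fixed masking columns of Lemma 3.7 address this difficulty. They also let a masking thread atomically record what it saw.

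Natarajan Ramamoorthy and Rao [18] used sunflowers to prove nearly logarithmic bounds for sequential ordered sets with non-adaptive operations. Lemma 4.1 is in the same spirit, since it finds more disjoint changes than a query can inspect. Our insertions and queries are fully adaptive, and the scheduler creates the disjoint changes.

## 7 Conclusion

We showed that deterministic wait-free ordered search needs $\Omega(\log p/(\log\log p)^2)$ steps in the worst case, for polylogarithmic words and steps on $O(\log\log p)$ cells. This holds with multi-word CAS and arbitrary single-word updates, without deletions, and for every set of distinct keys inserted into an empty structure. With the primitives of C-IST, the bound rises to $\Omega(\log p/\log\log p)$, and a trie of plain flags attains the trade-off of Corollary 4.4 up to a constant factor in the exponent.

Three questions remain. For general update steps, there is a gap of $O(\log\log p)$ under Definition 2.2, and of $O((\log\log p)^2)$ for linearizable sets. The proof does not cover steps other than $k$-CAS that modify two shared cells, such as an unrestricted memory-to-memory swap. Finally, the adversary suspends most threads early and plans its executions in advance. It therefore gives no amortized bound, and no bound on the expected cost of randomized algorithms.

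## References

[1] J. H. Anderson and Y.-J. Kim. An improved lower bound for the time complexity of mutual exclusion. *Distributed Computing*, 2002.

[2] H. Attiya and D. Hendler. Time and space lower bounds for implementations using k-CAS. *IEEE Transactions on Parallel and Distributed Systems*, 2010.

[3] T. Brown, A. Prokopec and D. Alistarh. Non-blocking interpolation search trees with doubly-logarithmic running time. *PPoPP*, 2020.

[4] D. Y. C. Chan, G. Giakkoupis and P. Woelfel. Word-size RMR tradeoffs for recoverable mutual exclusion. *PODC*, 2023.

[5] D. Y. C. Chan and P. Woelfel. Tight lower bound for the RMR complexity of recoverable mutual exclusion. *PODC*, 2021.

[6] F. Ellen, D. Hendler and N. Shavit. On the inherent sequentiality of concurrent objects. *SIAM Journal on Computing*, 2012.

[7] P. van Emde Boas. Preserving order in a forest in less than logarithmic time and linear space. *Information Processing Letters*, 1977.

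[8] C. Dwork, M. Herlihy and O. Waarts. Contention in shared memory algorithms. *Journal of the ACM*, 1997.

[9] P. Fatourou and E. Ruppert. Lock-free augmented trees. *DISC*, 2024.

[10] F. E. Fich, D. Hendler and N. Shavit. On the inherent weakness of conditional primitives. *Distributed Computing*, 2006.

[11] W. Golab and D. Hendler. Recoverable mutual exclusion in sub-logarithmic time. *PODC*, 2017.

[12] T. L. Harris, K. Fraser and I. A. Pratt. A practical multi-word compare-and-swap operation. *DISC*, 2002.

[13] P. Jayanti. A time complexity lower bound for randomized implementations of some shared objects. *PODC*, 1998.

[14] P. Jayanti, K. Tan and S. Toueg. Time and space lower bounds for nonblocking implementations. *SIAM Journal on Computing*, 2000.

[15] J. Ko. A lock-free binary trie. arXiv:2405.06208, 2024.

[16] K. Mehlhorn and A. Tsakalidis. Dynamic interpolation search. *Journal of the ACM*, 1993.

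[17] H. Naderibeni and E. Ruppert. A wait-free queue with polylogarithmic step complexity. *PODC*, 2023.

[18] S. Natarajan Ramamoorthy and A. Rao. Lower bounds on non-adaptive data structures maintaining sets of numbers, from sunflowers. *CCC*, 2018.

[19] R. Oshman and N. Shavit. The SkipTrie: low-depth concurrent search without rebalancing. *PODC*, 2013.

[20] M. Pătraşcu and M. Thorup. Time-space trade-offs for predecessor search. *STOC*, 2006.

[21] A. Prokopec, T. Brown and D. Alistarh. Analysis and evaluation of non-blocking interpolation search trees. arXiv:2001.00413, 2020.
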